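\documentclass{article}
\usepackage[margin=1.2in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{Online Gradient Boosting at Optimal Small-Loss Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online gradient boosting uses a base learner with regret $R(T)$ for linear losses to compete with the span of the base class under convex losses. Existing guarantees under this assumption contain the term $R(T)$, even when some function in the span fits the data exactly. We show that boosting can remove this term. Given any deterministic base learner, our algorithm makes $O(\log T)$ calls per round and, for smooth nonnegative losses, has regret of order $W\rho\sqrt{L}+W^2\rho^2$, apart from logarithmic terms. Here $W$ and $L$ are the $1$-norm and the total loss of the comparator, and $\rho$ is the Euclidean norm of the increments of $R$. On realizable data, base regret $\sqrt T$ becomes $\log T$, and $T^\alpha$ becomes $T^{2\alpha-1}$ for $\alpha>1/2$. We prove matching lower bounds, and show that deterministic boosters of the usual kind need almost logarithmically many calls. We also give an algorithm for randomized base learners.
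\end{abstract}

\section{Introduction}

Boosting for regression builds an accurate predictor from a learning algorithm for a simple class $\F$. Beygelzimer, Hazan, Kale and Luo~\cite{BHKL} carried this idea to the online setting. They assume a base learner with regret $R(T)$ against $\F$ for linear losses, and call it $N$ times per round. Their main theorem bounds the regret for smooth convex losses, against any $f\in\Span(\F)$ of $1$-norm $W$, by
\begin{equation}\label{eq:old}
(1-\eta/W)^N\Delta_0+3\eta\beta B^2WT+GW R(T)+2GBW\sqrt T .
\end{equation}
Here $\eta\in[1/N,1]$ is a step size, $B$ is a projection radius, $G$ and $\beta$ are the Lipschitz and smoothness constants within that radius, and $\Delta_0$ is the regret of the zero function.

Additional base learners help only with the first two terms. The last two remain however large $N$ is and however well $f$ predicts. They may look unavoidable, because the base learner promises nothing better on easy data. It may incur its full regret $R(T)$ even when nearly all of the gradients it receives are tiny.

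Our main result is that these terms can be replaced by ones that depend on the loss $L_f$ of the comparator, with no stronger regret assumption. The relevant measure of the base learner turns out to be
\begin{equation}\label{eq:rho}
\rho:=\Big(\sum_{n=1}^T\big(R(n)-R(n-1)\big)^2\Big)^{1/2}.
\end{equation}
For a deterministic base learner and $N\ge\log_4T$, we obtain regret of order
\[ W\rho\sqrt{\beta L_f}+\beta W^2\rho^2 \]
apart from logarithmic terms, for all $f$ at once and in any norm. The algorithm knows neither $R$, $W$, $\beta$ nor $L_f$, and it updates at most two base learners per round. For squared loss on realizable data, the regret falls from $\sqrt T$ to $\log T$ when $R(n)=\sqrt n$, and from $T^\alpha$ to $T^{2\alpha-1}$ when $R(n)=n^\alpha$ with $\alpha>1/2$.

For $\alpha>1/2$, no algorithm can improve our bound by more than a constant factor. For general $R$ growing at least like $\sqrt n$, the same holds among boosters that train on an example only after seeing its loss. If such a booster is deterministic and $R(n)$ is of order $\sqrt n$, its best realizable regret with $N\le\log_{16}T$ calls is $N\,T^{\Theta(1/N)}$. So an ensemble is needed even when the base learner is deterministic.

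For randomized base learners a term of order $T/N$ is unavoidable~\cite{BHKL}. In the Euclidean norm we prove the same small-loss bound in expectation, up to logarithmic factors, with $\rho^2$ replaced by $\rho^2+T/N$. We do not show that this extension is optimal in every regime.

\subsection{Related Work}

The model of~\cite{BHKL} has been extended to bandit feedback~\cite{BH} and to learners with a multiplicative edge~\cite{HS}. Hu et al.~\cite{Hu} study i.i.d.\ streams under an edge assumption. For deterministic base learners, the reduction of Cutkosky and Orabona~\cite{CO} removes the first two terms of~\eqref{eq:old} with a single copy, but keeps the term $WR(T)$.

The closest result is the Defensive Booster of Noarov and Roth~\cite{NR}, which has a small-loss bound against the span for one-dimensional squared loss. It \emph{assumes} a second-order base learner, whose regret scales with the root of the sum of squared gradients. Our Theorem~\ref{thm:ch} constructs such a learner from one that has only a worst-case guarantee.

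Small-loss bounds for smooth losses were developed by Srebro, Sridharan and Tewari~\cite{SST}, whose online results use mirror descent. For general classes with sequential entropy $\delta^{-p}$, $p>2$, Rakhlin and Sridharan~\cite{RS14} prove a small-loss bound with complexity term $T^{1-1/(p-1)}\log T$ and leave the rate $T^{1-2/p}$ open. We obtain that rate in Section~\ref{sec:variants}. Connections between worst-case and variation-dependent martingale bounds go back to Pisier~\cite{Pisier}, and were extended to function classes, up to logarithms, in~\cite{RS17}. Those arguments concern the class itself and do not give a reduction to a given learner.

Our rule for choosing among predictions at several scales is in the spirit of Lepski's method~\cite{Lepski}, and of the hierarchical aggregation of Daskalakis and Golowich~\cite{DG} for realizable absolute loss. The new ingredient is the way gradients are divided among the learners, which makes the rule work for arbitrary data and black-box learners. The passage from the convex hull to the span uses known tools: coin betting~\cite{OP}, the separation of magnitude from direction and the correction of gradients after a projection~\cite{CO,Cut20}, and the addition of iterates~\cite{Cut19}.

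\section{Setup}

Fix a horizon $T\ge2$ and a norm $\|\cdot\|$ on $\R^d$ with dual $\|\cdot\|_*$. In round $t$ the booster sees $x_t\in\X$, predicts $y_t\in\R^d$, and then receives a differentiable convex loss $\ell_t:\R^d\to\R$. For a function $f:\X\to\R^d$, write
\[ L_f=\sum_{t=1}^T\ell_t(f(x_t)),\qquad \Reg_f=\sum_{t=1}^T\ell_t(y_t)-L_f . \]

\paragraph{Comparator classes.}
As in~\cite{BHKL}, the base class $\F$ is closed under negation, contains $0$, and satisfies $\|f(x)\|\le D$. For $f\in\Span(\F)$, let $\|f\|_1$ be the infimum of the $W\ge1$ for which $f/W$ lies in the convex hull $\CH(\F)$. By linearity and continuity, a regret bound against $\F$ for linear losses also holds against $f/W$ for every $W\ge\|f\|_1$.

\paragraph{Base learners.}
The outputs of the base learner $\A$ have norm at most $D$. On any sequence of $n$ examples with linear losses $y\mapsto g\cdot y$, $\|g\|_*\le1$, its regret against $\F$ is at most $R(n)$, where $R$ is non-decreasing and $R(0)=0$. We take $R$ to be concave. This loses no generality, since passing to the least concave majorant on $\{0,\dots,T\}$ does not change $R(T)$. Let $r_n=R(n)-R(n-1)$, so that $\rho^2=\sum_{n\le T}r_n^2$. Because $r_n\le R(n)/n$,
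\[ \rho^2\le c^2(1+\ln T)\ \text{ if }R(n)=c\sqrt n,\qquad
\rho^2\le \frac{c^2T^{2\alpha-1}}{2\alpha-1}\ \text{ if }R(n)=cn^\alpha,\ \tfrac12<\alpha\le1 . \]

A \emph{call} obtains the prediction of one copy of $\A$ on one example. The booster may then \emph{pass} a vector $g$, meaning the loss $y\mapsto g\cdot y$. If it passes nothing, the copy returns to its state before the call, and the example is not part of its history. Skipping examples in this way is common in online boosting~\cite{BKL}.

\paragraph{Loss functions.}
Fix a radius $B\in(0,\infty]$ and a bound $G$ such that every loss satisfies $\|\nabla\ell(y)\|_*\le G$ for $\|y\|\le B$. Let $\epsilon_B$ be the supremum of $(-\nabla\ell(y)\cdot y/B)_+$ over all losses and all $\|y\|=B$, and let $\epsilon_\infty=0$. This is the infinitesimal form of the projection parameter of~\cite{BHKL}. The losses are \emph{$\beta$-self-bounding} if they are nonnegative and
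\[ \|\nabla\ell(y)\|_*^2\le2\beta\,\ell(y)\qquad\text{whenever }\|y\|\le B . \]
Every nonnegative loss that is $\beta$-smooth on $\R^d$ has this property~\cite{SST}.

\section{Online Boosting Algorithms}

Suppose first that $\A$ is deterministic. Given a budget of $N\ge1$ calls per round, set
\[ K=\min\{N,\lceil\log_4T\rceil\},\qquad q=\max\{2,\,T^{1/(2N)}\} . \]
In particular, $q=2$ once $N\ge\log_4T$.

Algorithm~\ref{alg:span} competes with the span. It multiplies a direction, supplied by Algorithm~\ref{alg:ch} below, by a magnitude. The magnitude comes from the following scalar routine $\mathrm{Bet}(\delta)$, where $\delta\in(0,1]$. Having seen $c_1,\dots,c_{t-1}\in[-1,1]$, it outputs
\begin{equation}\label{eq:bet}
w_t=\sum_{i=1}^{\lceil\log_2T\rceil}w^i_t,\qquad w^i_t=\delta\,4^{-i}\prod_{\tau<t}(1-2^{-i}c_\tau).
\end{equation}

\begin{algorithm}[ht]
\caption{Small-loss boosting for $\Span(\F)$}\label{alg:span}
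\begin{algorithmic}[1]
\STATE Start $\mathrm{Bet}(1)$, and start Algorithm~\ref{alg:ch}.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Get $u_t$ from Algorithm~\ref{alg:ch} on $x_t$, and $w_t$ from $\mathrm{Bet}(1)$. Let $z_t=w_tu_t$.
\STATE Predict $y_t=z_t$ if $\|z_t\|\le B$, and $y_t=Bz_t/\|z_t\|$ otherwise.
\STATE Receive $\ell_t$ and let $\tilde g_t=g_t=\nabla\ell_t(y_t)$.
\IF{$\|z_t\|>B$ and $g_t\cdot y_t<0$}
\STATE Reset $\tilde g_t=g_t-(g_t\cdot y_t/B)\,v_t$, where $\|v_t\|_*=1$ and $v_t\cdot y_t=B$.
\ENDIF
\STATE Give $\tilde g_t/(2G)$ to Algorithm~\ref{alg:ch}, and $c_t=\tilde g_t\cdot u_t/(2GD)$ to $\mathrm{Bet}(1)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:span}
Let $\A$ be deterministic. For $f\in\Span(\F)$ put $W=\|f\|_1$, $\Lambda=\ln(4WT^2)$ and $P_f=\epsilon_B(WD-B)_+T$. On every sequence, with $V=\sum_t\|\nabla\ell_t(y_t)\|_*^2$, Algorithm~\ref{alg:span} satisfies for all $f\in\Span(\F)$
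\begin{equation}\label{eq:main1}
\Reg_f\le W\min\Big\{4GR(T),\ 12q\rho\sqrt{V+G^2\Lambda}\Big\}+6WD\sqrt{V\Lambda}+8WGD\Lambda+P_f .
\end{equation}
If the losses are $\beta$-self-bounding, then with $H=W(q\rho+D\sqrt\Lambda)$,
\begin{equation}\label{eq:main2}
\Reg_f\le34H\sqrt{\beta L_f}+288\beta H^2+24GH\sqrt\Lambda+2P_f .
\end{equation}
\end{theorem}

The projection term $P_f$ vanishes if $B\ge WD$, and it vanishes for every $f$ in the examples of Section~\ref{sec:params}. Since $V\le G^2T$, the remaining terms of~\eqref{eq:main1} are always $O(WGR(T)+WGD(\sqrt{T\Lambda}+\Lambda))$. Thus the gain in~\eqref{eq:main2} costs little on hard data.

Most of the work is done by Algorithm~\ref{alg:ch}, which competes with $\CH(\F)$ for linear losses. Its $k$th learner handles gradients of size about $s_k=q^{1-k}$. It receives them magnified by $1/s_k$, so its regret counts only with weight $s_k$. The difficulty is that we must predict before we know the size of the gradient.

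We therefore scan from coarse to fine and stop at the first two neighbors that disagree. If the gradient belongs to a scale already reached, the learner at that scale predicted nearly what we did, and it receives the gradient. Otherwise we must spend an update of a coarse learner on a small gradient. To pay for this, we add opposite linear losses to the two learners that disagree. These cancel for every comparator but raise the learners' combined loss, and so they use up part of the regret that the learners are allowed.

\begin{algorithm}[ht]
\caption{Second-order boosting for $\CH(\F)$}\label{alg:ch}
\begin{algorithmic}[1]
\STATE Start copies $\A^1,\dots,\A^K$ of $\A$. Let $s_k=q^{1-k}$ and $\eta_1=D$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Get $a^k_t=\A^k(x_t)$ for $k=1,\dots,K$.
\STATE Let $j$ be the least index below $K$ with $\|a_t^{j+1}-a_t^j\|>\eta_ts_{j+1}$, or $j=K$ if there is none.
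\STATE Predict $u_t=a_t^j$ and receive $g_t$ with $\|g_t\|_*\le1$.
\STATE Let $k$ be the largest index in $\{1,\dots,K\}$ with $\|g_t\|_*\le s_k$.
\IF{$k\le j$}
\STATE (\emph{Direct round.}) Pass $g_t/s_k$ to $\A^k$. Set $\eta_{t+1}=\eta_t(1-\|g_t\|_*^2/2)$.
\ELSE
\STATE (\emph{Split round.}) Take $v$ with $\|v\|_*=1$ and $v\cdot(a_t^{j+1}-a_t^j)=\|a_t^{j+1}-a_t^j\|$.
\STATE Pass $v$ to $\A^{j+1}$ and $(g_t-s_{j+1}v)/s_j$ to $\A^j$. Set $\eta_{t+1}=\eta_t(1+s_{j+1}^2/4)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ch}
Let $\A$ be deterministic. On every sequence with $\|g_t\|_*\le1$, and for every $f\in\CH(\F)$, Algorithm~\ref{alg:ch} satisfies
\[ \sum_{t=1}^Tg_t\cdot(u_t-f(x_t))\le\min\Big\{2R(T),\ 6q\rho\Big(\sum_{t=1}^T\|g_t\|_*^2+\ln3T\Big)^{1/2}\Big\}+4D . \]
\end{theorem}

\paragraph{Using a randomized base learner.}
Algorithm~\ref{alg:ch} chooses a learner's loss after seeing its prediction, which a randomized learner need not tolerate. If its mean prediction can be computed, as for Hedge, then the mean is a deterministic learner and Theorem~\ref{thm:span} applies. Otherwise we use the algorithm of Section~\ref{sec:random}, which has the following guarantee. We normalize $G=D=1$, and $\tO$ hides powers of $\ln(NTW(2+1/\beta))$.

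\begin{theorem}\label{thm:random}
Let the norm be Euclidean, and let the losses be nonnegative, convex, $1$-Lipschitz and $\beta$-smooth on $\R^d$. Suppose only that $\A$ has expected regret at most $R(n)$ on each fixed sequence of length $n$. Let $J=\lceil\log_2(2+N/\beta)\rceil$ and assume $N\ge2J$. There is a booster making at most $N$ calls per round that satisfies both
\begin{align}
\E\,\Reg_f&\le O\big(J\beta W^2T/N+WR(T)\big)+\tO(W\sqrt T),\label{eq:rand1}\\
\E\,\Reg_f&\le\tO\big(H\sqrt{\beta L_f}+\beta H^2+H\big),\qquad H=W\big(\rho+\sqrt{T/N}+1\big),\label{eq:rand2}
\end{align}
for every fixed sequence and every $f\in\Span(\F)$, where $W=\|f\|_1$.
\end{theorem}

For fixed $\beta$, the bound~\eqref{eq:rand1} matches~\eqref{eq:old} at the tuned step size $\eta=W\ln N/N$, apart from logarithms on the $\sqrt T$ term. The bound~\eqref{eq:rand2} is the improvement. For $R(n)=\sqrt n$ and realizable data it is $\tO(W^2(T/N+1))$, whereas~\eqref{eq:old} never falls below $W\sqrt T$.

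\subsection{The parameters for common loss functions}\label{sec:params}

Let $d=D=1$, with labels $y^\star\in[-1,1]$. In each case below $\epsilon_B=0$, so $P_f=0$.
\begin{enumerate}
\item For $|y-y^\star|^p$ with $p\ge2$, take $B=1$, $G=p2^{p-1}$ and $\beta=p^22^{p-3}$.
\item For $\frac12\max\{1-y^\star y,0\}^2$ with $y^\star=\pm1$, take $B=1$, $G=2$ and $\beta=1$.
\item For $\ln(1+e^{-y^\star y})$, take $B=\infty$, $G=1$ and $\beta=1/4$.
\end{enumerate}
Theorem~\ref{thm:random} covers the third loss directly. For the first two, continue the loss linearly outside $[-1,1]$, run the booster on this smooth Lipschitz loss after rescaling, and clip its predictions. The continuation does not increase the comparator's loss, and clipping does not increase the booster's.

\section{Analysis}

We begin with the inequality through which $\rho$ enters our upper bounds.

\begin{lemma}\label{lem:scales}
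Let $s_1,\dots,s_K>0$ satisfy $s_{k+1}\le s_k/2$, and let $n_1,\dots,n_K\in\{0,\dots,T\}$. Then
\[ \sum_ks_kR(n_k)\le\min\Big\{2s_1R(T),\ 2\rho\Big(\sum_ks_k^2n_k\Big)^{1/2}\Big\}. \]
\end{lemma}
\begin{proof}
The left side equals $\sum_{n\le T}r_n\sigma_n$, where $\sigma_n=\sum_{k:n_k\ge n}s_k$. Each $\sigma_n$ is at most twice its largest term. Hence $\sigma_n\le2s_1$, which gives the first bound. Also $\sigma_n^2\le4\sum_{k:n_k\ge n}s_k^2$, so $\sum_n\sigma_n^2\le4\sum_ks_k^2n_k$. Cauchy--Schwarz gives the second bound.
\end{proof}

\subsection{Competing with the convex hull}

\begin{proof}[Proof of Theorem~\ref{thm:ch}]
The choice of $K$ and $q$ ensures $s_{K+1}\le T^{-1/2}\le s_K$. Every passed vector has dual norm at most $1$. This is clear in a direct round. In a split round $\|g_t\|_*\le s_{j+1}$, so $\|g_t-s_{j+1}v\|_*\le2s_{j+1}\le s_j$.

Let $h_t^k$ be $s_k$ times the vector passed to $\A^k$ in round $t$, or $0$ if none is passed. Then $\sum_kh_t^k=g_t$ in both kinds of round. Let $n_k$ be the number of vectors passed to $\A^k$. Since $\A$ is deterministic, its guarantee holds however these vectors were chosen. Therefore
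\begin{equation}\label{eq:decomp}
\sum_tg_t\cdot(u_t-f(x_t))\le\sum_t\zeta_t+\sum_ks_kR(n_k),\qquad \zeta_t:=g_t\cdot u_t-\sum_kh_t^k\cdot a_t^k .
\end{equation}

We claim that $\zeta_t\le4(\eta_t-\eta_{t+1})$. In a direct round with $k=j$, we have $\zeta_t=0$ and $\eta_{t+1}\le\eta_t$. In a direct round with $k<j$, we have $k<K$ and hence $s_{k+1}<\|g_t\|_*$. By the minimality of $j$,
\[ \zeta_t=g_t\cdot(a_t^j-a_t^k)\le\|g_t\|_*\sum_{i=k}^{j-1}\eta_ts_{i+1}\le2\eta_t\|g_t\|_*^2=4(\eta_t-\eta_{t+1}). \]
In a split round $j<K$, and
\[ \zeta_t=-s_{j+1}\|a_t^{j+1}-a_t^j\|\le-\eta_ts_{j+1}^2=4(\eta_t-\eta_{t+1}). \]
This proves the claim. All $\eta_t$ are positive, so $\sum_t\zeta_t\le4D$.

It remains to bound $\sum_ks_k^2n_k$. The tolerance $\eta_t$ increases only in split rounds, and then by a factor of at most $17/16$. In such a round $\eta_ts_K\le\eta_ts_{j+1}<2D$. Hence $\eta_{T+1}\le3D\sqrt T$. Put $S=\sum_t\|g_t\|_*^2$, and let $Z$ be the sum of $s_{j+1}^2$ over the split rounds. Using $\ln(1-x)\ge-2x$ on $[0,\frac12]$ and $\ln(1+x)\ge\frac45x$ on $[0,\frac14]$, we get
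\[ \ln(3\sqrt T)\ge\ln(\eta_{T+1}/\eta_1)\ge Z/5-S . \]
A direct round contributes $s_k^2=q^2s_{k+1}^2\le q^2(\|g_t\|_*^2+1/T)$ to $\sum_ks_k^2n_k$, where the term $1/T$ covers the case $k=K$. A split round contributes $s_j^2+s_{j+1}^2\le\frac54q^2s_{j+1}^2$. Thus
\[ \sum_ks_k^2n_k\le q^2\big(S+1+\tfrac54Z\big)\le8q^2(S+\ln3T). \]
Applying Lemma~\ref{lem:scales} in~\eqref{eq:decomp} completes the proof.
\end{proof}

We turn to lower bounds, which apply already to the convex hull, the case $W=1$. Call a booster \emph{standard} if it accesses $\F$ only through calls, makes calls only on examples it has received, and passes losses on $x_t$ only after $\ell_t$ is revealed. It may duplicate copies and replay old examples. The algorithms of~\cite{BHKL} and of this paper are standard.

\begin{theorem}\label{thm:lb}
Let $d=1$ and $\ell_t(y)=\frac12(y-y_t^\star)^2$. In (a) and (b), let $R$ be concave with $R(n)/\sqrt n$ non-decreasing, and let $D=R(1)>0$, $W\ge1$ and $L\ge0$.
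\begin{enumerate}
\item[(a)] For every standard booster, possibly randomized and with any number of calls, there are a class $\F$, a deterministic base learner with regret $R$, a sequence, and an $f$ with $\|f\|_1\le W$ and $L_f=L$ such that
\[ \E\,\Reg_f\ge\tfrac14W\rho\sqrt{2L}+\tfrac1{32}W^2\rho^2 . \]
\item[(b)] With $R(T)/\sqrt T$ in place of $\rho$, the same holds for every online algorithm, even one that knows $\F$.
\item[(c)] Let $T\ge16^N$. For every deterministic standard booster making at most $N$ calls per round, there are a class $\F$ with $D=1$, a deterministic base learner with regret $7\sqrt n$, a sequence, and an $f\in\F$ with $L_f=0$ such that $\Reg_f\ge\frac14NT^{1/(4N)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\X=\{1,\dots,T\}$ and $x_t=t$. We use the fact that online gradient descent (OGD) on $[-1,1]$, with linear losses whose slopes are at most $e$ in absolute value, has regret at most $3e\sqrt n$ for all $n$~\cite{Zinkevich,Hazan}.

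\emph{(a)} Let $e_t=r_t/4$, so that $\|e\|_2=\rho/4$. Draw independent uniform signs $\xi_t$, and set $f_0(t)=\xi_te_t$ and $\F=\{f_0,-f_0,0\}$. On a point $x$ that is not in its history, the base learner predicts $0$. On a repeated point it predicts $\theta f_0(x)$, where $\theta\in[-1,1]$ is chosen by OGD run on the repeats. Since $r_t$ is non-increasing, first occurrences contribute at most $R(n)/4$ to its regret. Repeats contribute at most $\frac34R(1)\sqrt n\le\frac34R(n)$. So its regret is at most $R(n)$.

Let $f=Wf_0$ and $y_t^\star=(W+c)\xi_te_t$ with $c=\sqrt{2L}/\|e\|_2$. Then $L_f=L$. Everything a standard booster sees before predicting in round $t$ is independent of $\xi_t$. Its expected loss in that round is therefore at least $\frac12(W+c)^2e_t^2$. Summing,
\[ \E\,\Reg_f\ge\tfrac12(W+c)^2\|e\|_2^2-L=W\|e\|_2\sqrt{2L}+\tfrac12W^2\|e\|_2^2 . \]
Some choice of signs does at least as well as this average.

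\emph{(b)} Let every $e_t$ equal $\bar e=R(T)/(4T)$, and let $\F$ consist of all functions $\X\to[-\bar e,\bar e]$. A separate OGD at each point has total regret at most $3\bar e\sqrt{n\min\{n,T\}}$. This is at most $R(n)$, by concavity if $n\le T$ and by the monotonicity of $R(n)/\sqrt n$ otherwise. Now neither $\F$ nor $\A$ depends on the signs, so the calculation in (a) applies to every algorithm.

\emph{(c)} We construct $f$ and $\A$ while simulating the booster, and take $\F=\{f,-f,0\}$. For a history $h$ of examples and passed vectors, let $\theta(h)$ be the OGD iterate for the coefficient of $f$ after all of $h$. Certain pairs $(h,x)$ will be \emph{marked}. With history $h$, the base learner predicts $0$ on $x$ if $(h,x)$ is marked, and $\theta(h)f(x)$ otherwise.

In round $t$ we mark every pair $(h,t)$ that the booster calls before predicting. There are at most $N$ such pairs, none was called in an earlier round, and none has $t$ in its history. All other answers given before the prediction depend only on $f(1),\dots,f(t-1)$. So $f(t)$ can be chosen after $y_t$ is known.

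Let $Q=T^{1/(2N)}\ge4$. For $b=0,\dots,2N-1$, say that $h$ is in \emph{band} $b$ if $Q^b\le|h|+1<Q^{b+1}$. Band $b$ is \emph{exhausted} once it has been selected $M_b=\lfloor Q^{b+1/2}\rfloor$ times. While fewer than $N$ bands are exhausted, some band $b$ is not exhausted and contains no history marked in the current round. Select it, and set $y_t^\star=f(t)=\pm Q^{-b/2}$ with the sign chosen so that $y_tf(t)\le0$. Once $N$ bands are exhausted, set $y^\star_t=f(t)=0$ in the remaining rounds. This stage is reached, because $\sum_bM_b\le\frac43T/\sqrt Q\le T$. Each exhausted band costs the booster at least $\frac12M_bQ^{-b}\ge\frac14\sqrt Q$, which gives the stated regret.

Finally we bound the regret of $\A$ on an arbitrary sequence of length $n$. It is at most $3\sqrt n$ plus the sum of $|f(x)|$ over the positions at which a marked pair $(h,x)$ occurs. A point $x$ accounts for at most one such position $i$, namely its first occurrence. If $f(x)\ne0$ and band $b$ was selected for $x$, then either $i<Q^b$ or $i\ge Q^{b+1}$. Positions of the first kind have $|f(x)|\le i^{-1/2}$, and contribute at most $2\sqrt n$ in total. Those of the second kind contribute at most
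\[ \sum_{b:\,Q^{b+1}\le n}M_bQ^{-b/2}\le\sum_{b:\,Q^{b+1}\le n}Q^{(b+1)/2}\le2\sqrt n . \]
So the regret of $\A$ is at most $7\sqrt n$.
\end{proof}

Theorem~\ref{thm:span} matches part (a) up to an absolute constant when $N\ge\log_4T$ and $W\le T$, with its logarithmic terms included. To see this, take $B=WD/4+D\sqrt{2L}/\rho$, which bounds the labels in (a). Then $\epsilon_B=0$, $G=2B$ and $\beta=1$. Hardy's inequality gives $4\rho^2\ge\sum_{n\le T}(R(n)/n)^2\ge D^2\ln T$. Hence $H=O(W\rho)$ and $G\sqrt\Lambda=O(W\rho+\sqrt L)$, so~\eqref{eq:main2} is $O(W\rho\sqrt L+W^2\rho^2)$.

For $R(n)=cn^\alpha$ with fixed $\alpha>1/2$, we have $\rho=O(R(T)/\sqrt T)$, so part (b) extends this optimality to all algorithms. In the setting of part (c), our upper bound is $O(T^{1/N}\ln T)\le O(NT^{2/N})$. The best regret there is thus $NT^{\Theta(1/N)}$ up to constants, and polylogarithmic regret requires $\Omega(\log T/\log\log T)$ calls.

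\subsection{Competing with the span}

The next lemma is a standard coin-betting bound~\cite{OP,CO}. We prove it in the form we need.

\begin{lemma}\label{lem:bet}
The routine $\mathrm{Bet}(\delta)$ satisfies $\sum_tc_tw_t\le\delta$. For every $W\ge1$, with $S=\sum_tc_t^2$ and $\Lambda=\ln(4WT^2/\delta)$, it also satisfies
\[ \sum_tc_t(w_t-W)\le\delta+W\big(3\sqrt{S\Lambda}+2\Lambda\big). \]
\end{lemma}
\begin{proof}
By~\eqref{eq:bet}, $\sum_tc_tw^i_t=2^i(w_1^i-w_{T+1}^i)$, and $\sum_i2^iw_1^i\le\delta$. Fix $i$ and let $\lambda=2^{-i}$. All weights are positive, so $\sum_tc_tw_t\le\delta-w_{T+1}^i/\lambda$. This gives the first claim. Since $\ln(1-x)\ge-x-x^2$ for $|x|\le\frac12$,
\[ -W\sum_tc_t\le\frac W\lambda\ln\frac{w^i_{T+1}}{w^i_1}+W\lambda S\le\frac{w^i_{T+1}}\lambda+\frac{W\Lambda}\lambda+W\lambda S, \]
where we used $W\ln(z/W)\le z$ and $w_1^i\ge\delta/(4T^2)$. So the regret is at most $\delta+W(\Lambda/\lambda+\lambda S)$. If $S\le4\Lambda$, take $\lambda=\frac12$. Otherwise $T^{-1/2}\le\sqrt{\Lambda/S}<\frac12$, and we take the largest available $\lambda\le\sqrt{\Lambda/S}$.
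\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
Write $\tilde g_t=g_t+\gamma_tv_t$, with $\gamma_t=0$ if line 7 is not executed. Then $0\le\gamma_t\le\min\{\epsilon_B,\|g_t\|_*\}$. So $\|\tilde g_t\|_*\le2\|g_t\|_*$, and both inputs in line 9 are admissible. If $z_t\ne y_t$, then $z_t$ is $y_t$ times a factor greater than $1$, and $\tilde g_t\cdot y_t\ge0$. Thus $\tilde g_t\cdot y_t\le\tilde g_t\cdot z_t$ in every round. By convexity,
\begin{align*}
\ell_t(y_t)-\ell_t(f(x_t))&\le\tilde g_t\cdot(y_t-f(x_t))+\gamma_tv_t\cdot(f(x_t)-y_t)\\
&\le\tilde g_t\cdot(z_t-f(x_t))+\epsilon_B(WD-B)_+ .
\end{align*}
Summing and substituting $z_t=w_tu_t$,
\[ \Reg_f\le2GD\sum_tc_t(w_t-W)+W\sum_t\tilde g_t\cdot\Big(u_t-\frac{f(x_t)}W\Big)+P_f . \]
Both $\sum_tc_t^2$ and $\sum_t\|\tilde g_t/(2G)\|_*^2$ are at most $V/G^2$. By Lemma~\ref{lem:bet}, the first term is at most $2GD+6WD\sqrt{V\Lambda}+4WGD\Lambda$. By Theorem~\ref{thm:ch}, the second is at most
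\[ W\min\big\{4GR(T),\,12q\rho\sqrt{V+G^2\Lambda}\big\}+8WGD . \]
Since $W\ge1$ and $\Lambda\ge\ln16>2.5$, this proves~\eqref{eq:main1}.

In particular, $\Reg_f\le12H(\sqrt V+G\sqrt\Lambda)+P_f$. For~\eqref{eq:main2} we may assume $\Reg_f\ge0$. Self-bounding gives $V\le2\beta(L_f+\Reg_f)$, so
\[ 12H\sqrt V\le12H\sqrt{2\beta L_f}+\tfrac12\Reg_f+144\beta H^2 . \]
Rearranging yields~\eqref{eq:main2}.
\end{proof}

\subsection{Competing with the span using randomized learners}\label{sec:random}

We now work in the setting of Theorem~\ref{thm:random}. The losses passed to a copy must be independent of its own randomness. The Frank--Wolfe stages of~\cite{BHKL} have this property, so we run them on a lifted loss that combines all the scales.

\paragraph{The lifted loss.}
Fix $U\ge1$ and $0<\eta\le1/(44\beta)$. In this section $s_k=2^{2-k}$, and $K$ is the least index with $s_K\le T^{-1/2}$. Define
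\[ \psi_k(h)=\eta s_k\|h\|+\tfrac\eta2\|h\|^2,\qquad\phi_k(v)=\max_{\|h\|\le s_k}\{h\cdot v-\psi_k(h)\}. \]
The function $\phi_k$ is convex, nonnegative and coercive, and is a non-decreasing function of $\|v\|$. As the conjugate of an $\eta$-strongly convex function it is $(1/\eta)$-smooth, and its gradient is the maximizing $h$. For $z=(z^1,\dots,z^K)$ with all $\|z^k\|\le U$, let
\[ \Phi_t(z)=\min_y\Big\{\ell_t(y)+\sum_k\phi_k(z^k-y)\Big\},\qquad \mu(z)\in\arg\min_y\sum_k\phi_k(z^k-y). \]
We can take $\|\mu(z)\|\le U$, because projecting $y$ onto that ball increases no distance $\|z^k-y\|$. Let $\bar y$ attain the minimum in $\Phi_t(z)$, and put $h^k_t(z)=\nabla\phi_k(z^k-\bar y)$. Ties are broken by a fixed rule.

\begin{lemma}\label{lem:lift}
Write $h^k=h_t^k(z)$. Then $\|h^k\|\le s_k$, and for all $z'$ and all $u\in\R^d$,
\begin{align}
\Phi_t(z')&\le\Phi_t(z)+\sum_kh^k\cdot(z'^k-z^k)+\frac1{2\eta}\sum_k\|z'^k-z^k\|^2,\label{eq:P1}\\
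\Phi_t(z)+\sum_kh^k\cdot(u-z^k)&\le\ell_t(u)-\eta\sum_ks_k\|h^k\|,\label{eq:P2}\\
(1-22\eta\beta)\,\ell_t(\mu(z))&\le\Phi_t(z)+\eta/T.\label{eq:P3}
\end{align}
\end{lemma}
\begin{proof}
For~\eqref{eq:P1}, use $\bar y$ as a candidate in $\Phi_t(z')$ and apply the smoothness of each $\phi_k$.

The optimality of $\bar y$ gives $\sum_kh^k=\nabla\ell_t(\bar y)$. Also $\phi_k(z^k-\bar y)=h^k\cdot(z^k-\bar y)-\psi_k(h^k)$. So the left side of~\eqref{eq:P2} equals $\ell_t(\bar y)+\nabla\ell_t(\bar y)\cdot(u-\bar y)-\sum_k\psi_k(h^k)$, and convexity gives~\eqref{eq:P2}.

For~\eqref{eq:P3}, write $\mu=\mu(z)$ and $g=\nabla\ell_t(\mu)$. Let $l\le K$ be the largest index with $s_l\ge2\|g\|$. By the definition of $\mu$, and because each $\phi_k$ is even, convex and nonnegative,
\[ \sum_k\phi_k(z^k-\bar y)\ge\sum_k\frac{\phi_k(z^k-\bar y)+\phi_k(\mu-z^k)}2\ge\phi_l\Big(\frac{\mu-\bar y}2\Big)\ge g\cdot(\mu-\bar y)-\psi_l(2g). \]
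Adding $\ell_t(\bar y)$ and using convexity gives $\Phi_t(z)\ge\ell_t(\mu)-\psi_l(2g)$. Since $s_l\le4\|g\|+T^{-1/2}$, we have $\psi_l(2g)\le\eta(11\|g\|^2+1/T)$. Finally, $\|g\|^2\le2\beta\ell_t(\mu)$.
\end{proof}

\paragraph{The experts.}
A \emph{lifted expert} with parameters $(U,\eta)$ and $m$ stages keeps independent copies $\A^{i,k}$ for $i\le m$ and $k\le K$. In round $t$ it obtains their predictions $a_t^{i,k}$, sets $z_{t,0}=0$ and
\[ z_{t,i}^k=(1-\gamma_i)z_{t,i-1}^k+\gamma_iUa_t^{i,k},\qquad\gamma_i=2/(i+1), \]
and predicts $\mu(z_{t,m})$. After receiving $\ell_t$ it computes $h_t^{i,k}=h_t^k(z_{t,i-1})$. Using a fresh coin, it passes $h_t^{i,k}/\|h_t^{i,k}\|$ to $\A^{i,k}$ with probability $\|h_t^{i,k}\|/s_k$, and otherwise passes nothing. If $m=0$, the expert predicts $0$.

A \emph{plain expert} with parameter $U$ is the convex hull algorithm of~\cite{BHKL} applied to $U\F$. It runs the same recursion with one copy per stage, predicts $z_{t,m}$, and always passes $\nabla\ell_t(z_{t,i-1})$ to stage $i$.

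\begin{lemma}\label{lem:expert}
Against any $f$ with $\|f\|_1\le U$, a lifted expert has expected regret at most
\begin{equation}\label{eq:expert}
44\eta(\beta L_f+1)+\frac{2U^2}\eta\Big(\rho^2+\frac{8KT}{m+1}\Big).
\end{equation}
A plain expert with $m\ge1$ has expected regret at most $UR(T)+8\beta U^2T/(m+1)$.
\end{lemma}
\begin{proof}
Let $m\ge1$, fix a stage $i$, and let $n_k$ count the vectors passed to $\A^{i,k}$. The vectors $h_t^{i,k}$ depend only on earlier stages. Given those stages and the sampling coins, $\A^{i,k}$ therefore faces a fixed sequence. Moreover, given the earlier stages, $a_t^{i,k}$ is independent of the coin of round $t$. Hence
\[ \E\sum_th_t^{i,k}\cdot\big(Ua_t^{i,k}-f(x_t)\big)\le Us_k\,\E R(n_k),\qquad \E\sum_t\|h_t^{i,k}\|=s_k\,\E n_k . \]
Apply~\eqref{eq:P2} with $u=f(x_t)$, and then Lemma~\ref{lem:scales} and the inequality $2U\rho\sqrt x-\eta x\le U^2\rho^2/\eta$:
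\begin{align*}
\E\sum_t\Big[\Phi_t(z_{t,i-1})+\sum_kh_t^{i,k}\cdot(Ua_t^{i,k}-z^k_{t,i-1})\Big]
&\le L_f+\E\Big[U\sum_ks_kR(n_k)-\eta\sum_ks_k^2n_k\Big]\\
&\le L_f+U^2\rho^2/\eta .
\end{align*}
Let $\Delta_i=\E\sum_t\Phi_t(z_{t,i})-L_f-U^2\rho^2/\eta$. By~\eqref{eq:P1} and the last display,
\[ \Delta_i\le(1-\gamma_i)\Delta_{i-1}+\gamma_i^2C,\qquad C=2KU^2T/\eta . \]
Since $\gamma_1=1$, induction gives $\Delta_m\le4C/(m+1)$. Now~\eqref{eq:expert} follows from~\eqref{eq:P3}, because $(1-22\eta\beta)^{-1}\le1+44\eta\beta\le2$.

If $m=0$, smoothness and self-bounding give
\[ \ell_t(0)\le\ell_t(f(x_t))+U\sqrt{2\beta\ell_t(f(x_t))}+\beta U^2/2\le(1+\eta\beta)\ell_t(f(x_t))+U^2/\eta, \]
which also implies~\eqref{eq:expert}. For a plain expert, smoothness and convexity give the same recursion with $\Delta_i=\E\sum_t\ell_t(z_{t,i})-L_f-UR(T)$ and $C=2\beta U^2T$, as in~\cite{BHKL}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
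Let $I\ge0$ be the least integer with $2^{-I}/(44\beta)\le(T+1)^{-1/2}$. For each $U\in\{2,4,\dots,2^J\}$, run a plain expert with $\lfloor N/(2J)\rfloor$ stages. For each such $U$ and each $\eta=2^{-i}/(44\beta)$ with $0\le i\le I$, run a lifted expert with $\lfloor N/(2J(I+1)K)\rfloor$ stages. These $M=J(I+2)$ experts make at most $N$ calls per round.

Expert $e$ has a parameter $U_e$ and predicts $y_t^e$ with $\|y_t^e\|\le U_e$. The booster predicts $y_t=\sum_ew_t^ey_t^e$, where $w_t^e$ comes from $\mathrm{Bet}(1/(MU_e))$ run on the inputs $\nabla\ell_t(y_t)\cdot y_t^e/U_e$. Nothing is fed back to the experts. Let $V=\sum_t\|\nabla\ell_t(y_t)\|^2$. Apply the second part of Lemma~\ref{lem:bet} to one expert $e$, and the first part to all the others. By convexity,
\begin{equation}\label{eq:agg}
\sum_t\big(\ell_t(y_t)-\ell_t(y_t^e)\big)\le1+U_e\big(3\sqrt{V\Lambda_e}+2\Lambda_e\big),\qquad\Lambda_e=\ln(4T^2MU_e).
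\end{equation}
Applying the first part to every expert shows that the regret against $0$ is at most $1$.

If $W>2^J\ge N/\beta$, it follows that $\Reg_f\le1+WT\le1+\beta W^2T/N$, and both claims hold. Otherwise there is a grid value $U\in[W,2W]$. Its plain expert, together with~\eqref{eq:agg} and $V\le T$, gives~\eqref{eq:rand1}.

If $\beta L_f>T$, then~\eqref{eq:rand1} implies~\eqref{eq:rand2}, because $R(T)\le\rho\sqrt T$. If $\beta L_f\le T$, take the largest grid value $\eta\le H/\sqrt{\beta L_f+1}$, which exists since $H\ge1$. It satisfies $1/\eta\le44\beta+2\sqrt{\beta L_f+1}/H$. The second term of~\eqref{eq:expert} is $\tO(H^2/\eta)$, so all of~\eqref{eq:expert} is $\tO(H\sqrt{\beta L_f}+\beta H^2+H)$. Let $X=\E\,\Reg_f$, which we may assume is nonnegative. Self-bounding gives $\E V\le2\beta(L_f+X)$. By~\eqref{eq:agg}, Jensen's inequality and $W\le H$,
\[ X\le\tO\big(H\sqrt{\beta L_f}+\beta H^2+H+H\sqrt{\beta X}\big). \]
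Solving for $X$ gives~\eqref{eq:rand2}.
\end{proof}

\section{Applications of the Boosting Algorithms}\label{sec:variants}

\subsection{Online nonparametric regression}

Theorem~\ref{thm:span} is informative even when computation is not an issue. The following rate is the one hypothesized in~\cite[Remark~1]{RS14}.

\begin{corollary}
Let $\F$ be a class of $[-1,1]$-valued functions whose sequential $\ell_2$ covering numbers satisfy $\log\mathcal N_2(\delta,\F,n)\le\delta^{-p}$ for all $\delta$ and $n$, where $p>2$. For squared loss with labels in $[-1,1]$, there is an algorithm such that for all $f\in\F$,
\[ \Reg_f\le C_p\Big(\sqrt{L_f\,T^{1-2/p}}+T^{1-2/p}\Big), \]
where $C_p$ depends only on $p$.
\end{corollary}
\begin{proof}
Replace $\F$ by $\F\cup(-\F)\cup\{0\}$, which at most triples the covering numbers. For losses that are convex and $1$-Lipschitz in the prediction, the minimax regret over $n$ rounds is at most a constant times
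\[ \inf_{a>0}\Big\{an+\sqrt n\int_a^1\sqrt{\log\mathcal N_2(\delta,\F,n)}\,d\delta\Big\}; \]
see~\cite{RST}. With $a=n^{-1/p}$ this is $O_p(n^{1-1/p})$. For linear losses, taking mean predictions makes the learner deterministic, and the doubling trick makes the bound hold for all $n$ at once. We obtain a base learner with $\rho^2=O_p(T^{1-2/p})$. Now apply~\eqref{eq:main2} with $B=W=D=1$ and $q=2$, and note that $\Lambda=O_p(T^{1-2/p})$.
\end{proof}

\subsection{Supplying a second-order oracle}

The Defensive Booster~\cite{NR} requires a base learner with regret $a(\sum_tg_t^2)^{1/2}+b$. Its authors observe that, in their analysis, a plain $\sqrt T$ guarantee would worsen the dependence of the sample complexity on the target error $\varepsilon$ from $1/\varepsilon$ to $1/\varepsilon^2$. Theorem~\ref{thm:ch} holds on every prefix of the $T$ rounds, as one sees by padding with zero gradients. So it turns any deterministic learner with regret $O(\sqrt n)$ into such an oracle for horizons up to $T$, with $a=O(\sqrt{\log T})$ and $b=O(\log T)$. The second-order assumption can thus be dropped at the cost of logarithmic factors.

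\section{Conclusions and Future Work}

A worst-case regret bound for linear losses is enough for small-loss regret against the span. For deterministic base learners, logarithmically many copies attain the best rate possible for standard boosters, and that rate is governed by the single quantity $\rho$.

Two gaps remain. For randomized base learners, the $\Omega(T/N)$ construction of~\cite{BHKL} uses a comparator of loss $O(T/N)$, so that term is needed even on nearly realizable data. However,~\eqref{eq:rand2} also contains the cross term $W\sqrt{\beta L_fT/N}$, for which we have no matching lower bound. For deterministic base learners, the constant in the exponent of $NT^{\Theta(1/N)}$ is undetermined, and we do not know whether a randomized booster can manage with fewer calls.

\end{document}
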